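# How Much Independence Does Online Forecasting of Total-Variation-bounded Sequences Need?

Claude

*Autonomous unpublished manuscript*

## Abstract

We study online forecasting of a sequence of length $n$ with bounded total variation when the subgaussian noise is only $k$-wise independent. Under full independence, Baby and Wang (2019) attain cumulative squared error $\tilde O(n^{1/3})$, while linear forecasters incur $\Omega(\sqrt n)$. We determine the minimax error up to absolute constants for every $k\ge2$. It is $\sqrt n$ for $k\in\{2,3\}$, $(n\log n)^{1/3}$ for $k\in\{4,5\}$, and $n^{1/3}$ for $k\ge6$. Exactly Gaussian marginals change only the case $k=3$, where the rate becomes $\sqrt n/\log^{1/4}n$. The lower bounds already hold for monotone sequences, which can be smoothed offline with error $O(n^{1/3})$ for every $k\ge 2$. Forecasting can therefore be polynomially harder than smoothing at constant total variation. We also find the rate for every amount of look-ahead, and show that order $n^{2/3}$ future observations are needed to close the gap.

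## 1 Introduction

Nonlinear methods outperform linear ones on signals with abrupt changes. Donoho and Johnstone (1998) proved this for smoothing over total variation (TV) classes. Baby and Wang (2019) carried the advantage over to forecasting with their policy ARROWS. They also showed that, at constant variation, forecasting costs no more than smoothing up to logarithms.

These conclusions assume independent noise. A moving average needs only uncorrelated noise, which is also the usual assumption in classical time series analysis. We ask:

- How far can independence be weakened before the $n^{1/3}$ rate is lost, and does forecasting remain as easy as smoothing?

We measure independence by the number of noise variables that are guaranteed to be jointly independent. The noise is always white, so none of the effects below can be seen in its covariance.

### 1.1 Problem Setup

> 1. The learner fixes a strategy.
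> 2. An adversary fixes a sequence $\theta\in\mathcal F\subset\mathbb R^n$ and a noise law $Q\in\mathcal Q$.
> 3. The observations are $y_t=\theta_t+Z_t$, where $Z\sim Q$.
> 4. For each $t$, the learner outputs $x_t$ as a function of the observations up to time $t+L-1$.

Here $L=0$ is forecasting, $L=1$ is one-step look-ahead, and $L=n$ is smoothing. The minimax dynamic regret is

$$R_L(\mathcal F,\mathcal Q)=\inf_x\ \sup_{\theta\in\mathcal F,\;Q\in\mathcal Q}\ \mathbb E\sum_{t=1}^n(x_t-\theta_t)^2 .$$

By Jensen's inequality, randomization does not help the learner. We consider

$$\mathrm{TV}(C)=\Big\{\theta:\ |\theta_1|\le U,\ \sum_{t=2}^n|\theta_t-\theta_{t-1}|\le C\Big\}$$

and its subset $\mathrm{Mon}(C)$ of nondecreasing sequences.

### 1.2 Assumptions

- **(A1)** The noise law belongs to $\mathcal N_k$ for some $k\ge2$. This means that any $k$ coordinates of $Z$ are independent and that $\mathbb Ee^{uZ_t}\le e^{\sigma^2u^2/2}$ for all $u,t$. We write $\mathcal G_k\subset\mathcal N_k$ for the laws whose marginals are all $N(0,\sigma^2)$.
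- **(A2)** The learner knows $n,k,\sigma$ and $C$.
- **(A3)** The horizon $n$ exceeds an absolute constant, and $s:=\sqrt n\,C/\sigma$ satisfies $\log^{3/2}n\le s\le n$.

For $k=n$, (A1) is the noise model of Baby and Wang. Assumption (A2) strengthens our lower bounds, but it means that our policy, unlike ARROWS, is tuned to $C$. Assumption (A3) excludes nearly constant sequences, and also the range $C>\sigma\sqrt n$, where predicting $y_{t-1}$ is rate optimal.

The symbols $\lesssim$ and $\asymp$ hide absolute constants only. *Canonical scaling* means $C=\sigma=1$ and $U\le1$.

### 1.3 Our Results

- We find the minimax regret for every $k$, including its dependence on $C,\sigma$ and $U$ (Theorem 1). Six-wise independence is necessary and sufficient for the rate $n^{1/3}$.
- For monotone sequences, we find the exact order of the trade-off between regret and look-ahead (Theorem 2).
- We determine the rates for Gaussian marginals. There, each lower bound uses a single noise law, which may be revealed to the learner (Theorem 3).

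**Table 1.** Minimax rates under canonical scaling. No logarithms are hidden.

| Problem | $k=2$ | $k=3$ | $k=4,5$ | $k\ge6$ |
|---|---|---|---|---|
| Forecasting TV or Mon | $\sqrt n$ | $\sqrt n$ | $(n\log n)^{1/3}$ | $n^{1/3}$ |
| The same, Gaussian marginals | $\sqrt n$ | $\sqrt n/\log^{1/4}n$ | $(n\log n)^{1/3}$ | $n^{1/3}$ |
| Smoothing TV | $\sqrt n$ | $\sqrt n$ | $(n\log n)^{1/3}$ | $n^{1/3}$ |
| Smoothing Mon | $n^{1/3}$ | $n^{1/3}$ | $n^{1/3}$ | $n^{1/3}$ |

## 2 Related Work

**Online forecasting.** The closest work is Baby and Wang (2019). Its extensions by Baby and Wang (2020), Baby, Zhao and Wang (2021), and Chatterjee and Goswami (2022) retain independent noise.

Regret bounds of order $\tilde O(n^{1/3})$ are also known for arbitrary bounded labels (Kotłowski et al., 2016; Baby and Wang, 2021; Li et al., 2026). They do not contradict Table 1. They control $\sum_t[(x_t-y_t)^2-(\theta_t-y_t)^2]$, whose expectation differs from our loss by $2\sum_t\mathbb E x_tZ_t$. Under white noise this term vanishes for linear forecasters, but it need not vanish for nonlinear ones.

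**Nonparametric regression with other noise.** Johnstone and Silverman (1997) treat correlated, jointly Gaussian noise. Averkamp and Houdré (2005) give moment conditions for wavelet thresholding with independent or finitely dependent noise. Deb and Mukherjee (2024) study mixing data. Zhang (2002) bounds the risk of isotonic regression, allowing dependence, through its max–min formula. Our monotone smoother is a dyadic, truncated version of that formula. We know of no earlier minimax rates for TV classes under $k$-wise independence.

Our policy follows the interval-comparison approach of Lepski, Mammen and Spokoiny (1997) and Goldenshluger and Nemirovski (1997). Lemma 1 is a discrete relative of an inequality of Brezis et al. (2024).

**Limited independence.** Benjamini, Gurel-Gurevich and Peled (2012) relate $k$-wise independent sums to the moment problem. Narayanan (2022) shows that three-wise and four-wise independent random walks behave differently. The idea of deleting the low-order components of a density and then restoring positivity comes from Alon, Goldreich and Mansour (2003) and Alon et al. (2007). O'Donnell and Zhao (2018) use hypercontractivity for the same closeness problem on the cube. Matching Gaussian moments along selected directions appears in Diakonikolas, Kane and Stewart (2017). We combine these tools to build one five-wise independent Gaussian law that imitates jumps at logarithmically many scales.

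## 3 Main results

### 3.1 Limitations of Nonlinear Forecasters

A nonlinear forecaster gains by treating a large local average as evidence of a jump. The following standard type of three-wise independent law makes that evidence unreliable.

**Example 1.** Let $M$ be even and $0<h\le1$. Let $P_h$ be the law of $M$ independent signs with mean $h$, and let $P_{\rm bal}$ be uniform on the sign vectors with sum zero. Set

$$Q_0=\epsilon P_h+\epsilon P_{-h}+(1-2\epsilon)P_{\rm bal},\qquad \epsilon=\frac1{2(1+(M-1)h^2)}.$$

Products of one or three distinct coordinates have mean zero by symmetry. Products of two have mean $2\epsilon h^2-(1-2\epsilon)/(M-1)=0$. Thus any three coordinates are independent fair signs. Yet with probability $\epsilon$, the whole block is distributed exactly as the constant signal $h$ plus independent centered noise.

We call such an event a *decoy*. For constant $h$ and $M\asymp\sqrt n$, some block contains a decoy with constant probability. Following it costs order $\sqrt n$, and so does ignoring a true jump.

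### 3.2 Policy

Let $\bar y_t^\ell$ be the average of the last $\min\{\ell,t\}$ observations up to time $t$. Our policy is CLIPS (Clipping to Local Intervals at Progressively Shorter scales).

> **CLIPS.** Inputs: $\lambda>0$ and powers of two $\ell_0\le m$.
>
> Predict $x_1=0$. After observing $y_t$:
> 1. Set $v=\bar y_t^m$.
> 2. For $\ell=m/2,m/4,\dots,\ell_0$, project $v$ onto $[\bar y_t^\ell-2\lambda/\ell,\ \bar y_t^\ell+2\lambda/\ell]$.
> 3. Set $\hat\theta_t=v$ and predict $x_{t+1}=\hat\theta_t$.

By default, $\ell_0$ is the largest power of two not exceeding $\min\{m,\max\{1,\lambda/C\}\}$. If $\ell_0=m$, step 2 is empty and CLIPS is a moving average. With prefix sums, it runs in $O(n\log n)$ time for all our parameter choices.

### 3.3 The minimax regret

Define

$$\rho_k=\begin{cases}s\,\min\{1,\sqrt{\sigma/C}\},&k\in\{2,3\},\\ s^{2/3}\log^{1/3}s,&k\in\{4,5\},\\ s^{2/3},&k\ge6.\end{cases}$$

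**Theorem 1.** *Under (A1)–(A3), for both $\mathcal F=\mathrm{TV}(C)$ and $\mathcal F=\mathrm{Mon}(C)$,*

$$R_0(\mathcal F,\mathcal N_k)\asymp U^2+C^2+\sigma^2\rho_k .$$

*Moreover, $R_L(\mathrm{TV}(C),\mathcal N_k)\asymp\sigma^2\rho_k$ for all $1\le L\le n$. CLIPS attains these rates.*

*Proof sketch.* Take $\sigma=1$. The total squared bias of CLIPS is $O(\lambda C)$. Under four-wise independence, false alarms cost $O(n/\lambda^2)$ at each window length. Under six-wise independence, these costs decay geometrically as the window shrinks.

The main difficulty is to show that, for $k=5$, one noise law can impose the full cost at logarithmically many lengths together. We plant rare large Haar coefficients at each scale and cancel their fourth cumulants. We then perturb the law so that any five coordinates are exactly independent Gaussians. The perturbation is much smaller than the probability of the rarest decoy. Full proofs of all three theorems are in Appendices A–C. ∎

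**Remark 1.** For $k\le3$ and $C\le\sigma$, a moving average is minimax optimal up to a constant among all forecasters. In particular, the high-probability guarantee of ARROWS cannot extend to $k\le3$ for any policy. Under canonical scaling, clipping to $[-2,2]$ and taking failure probability $1/n$ would turn that guarantee into an expected regret of $\tilde O(n^{1/3})$.

### 3.4 The price of forecasting

The price of forecasting identified by Baby and Wang is an additive $C^2$, and one step of look-ahead removes it. For monotone sequences there is a second price. A decoy eventually ends while a true jump persists, but the learner must wait to see which has occurred.

**Theorem 2.** *Under canonical scaling, for all $1\le L\le n$,*

$$R_L(\mathrm{Mon}(1),\mathcal N_k)\asymp\begin{cases}n^{1/3}+\min\{\sqrt n,\ n/L\},&k\in\{2,3\},\\ n^{1/3}\log^{1/3}(2+n^{2/3}/L),&k\in\{4,5\},\\ n^{1/3},&k\ge6.\end{cases}$$

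For $k\le3$, even $\sqrt n$ future observations do not improve the rate. For every $k\le5$, the smoothing rate is reached only when $L\gtrsim n^{2/3}$.

### 3.5 Gaussian marginals

Example 1 uses discrete noise whose marginals vary with the signal. The next result shows how much of the lower bound depends on that freedom.

**Theorem 3.** *Under canonical scaling, for both $\mathcal F=\mathrm{TV}(1)$ and $\mathcal F=\mathrm{Mon}(1)$,*

$$R_0(\mathcal F,\mathcal G_k)\asymp\begin{cases}\sqrt n,&k=2,\\ \sqrt n/\log^{1/4}n,&k=3,\\ (n\log n)^{1/3},&k\in\{4,5\},\\ n^{1/3},&k\ge6.\end{cases}$$

*For each $n$ and $k$, the lower bound holds for one fixed law in $\mathcal G_k$.*

For $k=3$, the optimal policy accepts an upward jump only if both the average and an exponential moment of the window indicate one. Three-wise independence suffices to bound the cost of their erring together.

## 4 Concluding Discussion

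In the worst case, the polynomial advantage of nonlinear forecasting requires four-wise independence, and the exact $n^{1/3}$ rate requires six-wise independence. The expected loss of a linear forecaster depends only on the noise covariance, so the known guarantees for linear forecasters on Sobolev and Hölder classes already hold at $k=2$.

We leave two questions open. One is whether the rates can be attained without knowing $C$ and $k$. The other is whether our hard noise laws, which depend on $n$, can be replaced by a single stationary process.

## References

- N. Alon, A. Andoni, T. Kaufman, K. Matulef, R. Rubinfeld and N. Xie (2007). Testing $k$-wise and almost $k$-wise independence. *STOC*.
- N. Alon, O. Goldreich and Y. Mansour (2003). Almost $k$-wise independence versus $k$-wise independence. *Inform. Process. Lett.*
- R. Averkamp and C. Houdré (2005). Wavelet thresholding for nonnecessarily Gaussian noise: functionality. *Ann. Statist.*
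- D. Baby and Y.-X. Wang (2019). Online forecasting of total-variation-bounded sequences. arXiv:1906.03364.
- D. Baby and Y.-X. Wang (2020). Adaptive online estimation of piecewise polynomial trends. *NeurIPS*.
- D. Baby and Y.-X. Wang (2021). Optimal dynamic regret in exp-concave online learning. *COLT*.
- D. Baby, X. Zhao and Y.-X. Wang (2021). An optimal reduction of TV-denoising to adaptive online learning. *AISTATS*.
- I. Benjamini, O. Gurel-Gurevich and R. Peled (2012). On $k$-wise independent distributions and Boolean functions. Preprint.
- H. Brezis, A. Seeger, J. Van Schaftingen and P.-L. Yung (2024). Families of functionals representing Sobolev norms. *Anal. PDE*.
- S. Chatterjee and S. Goswami (2022). Spatially adaptive online prediction of piecewise regular functions. arXiv:2203.16587.
- N. Deb and D. Mukherjee (2024). Trade-off between dependence and complexity for nonparametric learning. arXiv:2401.08978.
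- I. Diakonikolas, D. Kane and A. Stewart (2017). Statistical query lower bounds for robust estimation of high-dimensional Gaussians and Gaussian mixtures. *FOCS*.
- D. Donoho and I. Johnstone (1998). Minimax estimation via wavelet shrinkage. *Ann. Statist.*
- A. Goldenshluger and A. Nemirovski (1997). On spatially adaptive estimation of nonparametric regression. *Math. Methods Statist.*
- I. Johnstone and B. Silverman (1997). Wavelet threshold estimators for data with correlated noise. *JRSS B*.
- W. Kotłowski, W. Koolen and A. Malek (2016). Online isotonic regression. *COLT*.
- O. Lepski, E. Mammen and V. Spokoiny (1997). Optimal spatial adaptation to inhomogeneous smoothness. *Ann. Statist.*
- Y. Li et al. (2026). Dimension-optimal dynamic regret in exp-concave online learning. arXiv:2610.20187.
- S. Narayanan (2022). Three-wise independent random walks can be slightly unbounded. *Random Structures Algorithms*.
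- R. O'Donnell (2014). *Analysis of Boolean Functions*. Cambridge University Press.
- R. O'Donnell and Y. Zhao (2018). On closeness to $k$-wise uniformity. arXiv:1806.03569.
- C.-H. Zhang (2002). Risk bounds in isotonic regression. *Ann. Statist.*

## A Proof of useful lemmas

Throughout the appendices we rescale so that $\sigma=1$. We write $u_\pm=\max\{\pm u,0\}$ and $[M]=\{1,\dots,M\}$. Sums and maxima over window lengths range over powers of two.

### A.1 The error of CLIPS

Let $d_t=|\theta_t-\theta_{t-1}|$ for $2\le t\le n$, and $d_t=0$ for $t\le1$. Define

$$V_t^\ell=\sum_{i=t-\ell+2}^t d_i,\qquad B_t=\sup_{\ell}\min\{V_t^\ell,\lambda/\ell\}.$$

Every value of $\theta$ in the window of length $\ell$ ending at $t$ is within $V_t^\ell$ of $\theta_t$.

**Lemma 1.** *If $\theta\in\mathrm{TV}(C)$, then $\sum_tB_t^2\le4\lambda C$.*

*Proof.* Let $\varphi(u)=u/(1+u/\lambda)$ for $u\ge0$. Set $w_t=\varphi(w_{t-1}+d_t)$, with $w_t=0$ for $t\le0$. Since $\varphi(u)^2\le u\varphi(u)=\lambda(u-\varphi(u))$,

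$$\sum_tw_t^2\le\lambda\sum_t(w_{t-1}+d_t-w_t)\le\lambda C.$$

The iterates $\varphi^{\circ j}(u)=u/(1+ju/\lambda)$ are increasing and 1-Lipschitz. Induction on $j$ therefore gives $w_t\ge\varphi^{\circ j}(d_{t-j+1}+\dots+d_t)$. Hence $w_t\ge\varphi^{\circ\ell}(V_t^\ell)\ge\frac12\min\{V_t^\ell,\lambda/\ell\}$ for every $\ell$. ∎

Let $\Xi_t=\max_{\ell_0\le\ell<m}(|\bar Z_t^\ell|-\lambda/\ell)_+$, where an empty maximum is zero.

**Lemma 2.** *If $V_t^{\ell_0}\le\lambda/\ell_0$, then $|\hat\theta_t-\theta_t|\le8B_t+|\bar Z_t^m|+\Xi_t$. The hypothesis always holds for the default $\ell_0$.*

*Proof.* The default satisfies $\ell_0=1$ or $\ell_0C\le\lambda$, which gives the last claim.

Let $\ell^*\in[\ell_0,m]$ be the largest length with $V_t^\ell\le\lambda/\ell$. For $\ell\le\ell^*$ with $\ell<m$, we have $|\bar y_t^\ell-\theta_t|\le2\lambda/\ell+\Xi_t$. The interval used at that step thus contains a point within $\Xi_t$ of $\theta_t$. Projecting $v$ onto it leaves an error of at most $\max\{|v-\theta_t|,\Xi_t\}$.

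If $\ell^*=m$, the initial error is at most $V_t^m+|\bar Z_t^m|\le B_t+|\bar Z_t^m|$. If $\ell^*<m$, the error just after step $\ell^*$ is at most $4\lambda/\ell^*+\Xi_t$, and maximality gives $B_t\ge\lambda/(2\ell^*)$. The bound follows in both cases. ∎

Let $e_\ell=\max_{\ell\le t\le n}\mathbb E(|\bar Z_t^\ell|-\lambda/\ell)_+^2$. We have $\mathbb E(\bar Z_t^m)^2\le1/\min\{t,m\}$, and $\bar Z_t^\ell=\bar Z_t^m$ whenever $t<\ell\le m$. Therefore

$$\sum_t\mathbb E\big[(\bar Z_t^m)^2+\Xi_t^2\big]\lesssim\log n+\frac nm+n\sum_{\ell_0\le\ell<m}e_\ell.\tag{1}$$

**Lemma 3.** *Under $\mathcal N_k$:*

1. *$e_\ell\lesssim\ell/\lambda^2$ if $k\ge2$ and $\ell\le\lambda$;*
2. *$e_\ell\lesssim1/\lambda^2$ if $k\ge4$;*
3. *$e_\ell\lesssim\ell/\lambda^4$ if $k\ge6$.*

*Proof.* Put $r=\lambda/\ell$, and let bars denote averages over the window. For $p\in\{4,6\}$ with $p\le k$, the moment $\mathbb E\bar Z^p$ is the same as under full independence, so it is $O(\ell^{-p/2})$. Items 2 and 3 follow from $(|z|-r)_+^2\le|z|^p/r^{p-2}$.

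For item 1, let $T_i=(|Z_i|-r/2)_+\le Z_i^2/(2r)$. Since $r\ge1$, we have $\mathbb ET_i\le r/2$. Thus $|\bar Z|-r\le\bar T-r/2\le\bar T-\mathbb E\bar T$. Pairwise independence gives $\operatorname{Var}\bar T\lesssim1/(\ell r^2)=\ell/\lambda^2$. ∎

### A.2 Making a law exactly $k$-wise Gaussian

Let $\gamma$ be the standard Gaussian measure on $\mathbb R^M$. Densities, norms and expectations of functions on $\mathbb R^M$ are taken with respect to $\gamma$. Call $q$ *$k$-flat* if $\mathbb E[q\mid z_S]=\mathbb Eq$ whenever $|S|\le k$. Flat functions form a vector space. A nonzero, nonnegative $k$-flat function, once normalized, is the density of a law in $\mathcal G_k$.

Partition $\mathbb R$ into $A=M^4$ intervals, called bins, of equal Gaussian measure. Write $\tilde q$ for the conditional expectation of $q$ given the bins of all coordinates. This operation contracts every $L_p$ norm. It acts coordinatewise, so it also preserves flatness.

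**Lemma 4.** *If $u=\tilde u\ge0$, there is a $k$-flat function $u^\sharp\ge u$ with $\mathbb Eu^\sharp\le(1+(2M^5)^k)\,\mathbb Eu$.*

*Proof.* Consider the Hoeffding components $u^{=S}=\sum_{T\subseteq S}(-1)^{|S\setminus T|}\mathbb E[u\mid z_T]$, and let $H=\sum_{1\le|S|\le k}u^{=S}$. Then $u-H$ is $k$-flat and $\mathbb EH=0$. Since $0\le\mathbb E[u\mid z_T]\le A^{|T|}\mathbb Eu$, we have $\|H\|_\infty\le(2AM)^k\mathbb Eu$. Take $u^\sharp=u-H+\|H\|_\infty$. ∎

**Lemma 5.** *Let $X=v+G/\sqrt2$, where $G\sim\gamma$ is independent of $v$. Suppose each $v_t$ is the sum of a variable bounded by $1$ and a centered normal variable of variance at most $1/2$. Then the density $f$ of $X$ satisfies $\|f-\tilde f\|_1\lesssim1/M$.*

*Proof.* Given $v$, the law is a product, with coordinate densities $\sqrt2\exp(v_t^2-(z-2v_t)^2/2)$. Each is unimodal, so its oscillations over the bins sum to at most $3e^{v_t^2}$. Binning changes it in $L_1$ by at most

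$$\min\{2,3e^{v_t^2}/A\}\le\sqrt{6/A}\;e^{v_t^2/2}.$$

Sum over the $M$ coordinates and average over $v$, using $\mathbb Ee^{v_t^2/2}\lesssim1$. ∎

We will also use Gaussian hypercontractivity: a polynomial $F$ of degree $d$ satisfies $\|F\|_p\le(p-1)^{d/2}\|F\|_2$ for $p\ge2$ (see O'Donnell, 2014).

## B Upper bound proofs

### B.1 Upper bounds in Theorem 1

Lemmas 1 and 2 and (1) give

$$\mathbb E\sum_t(\hat\theta_t-\theta_t)^2\lesssim\lambda C+\log n+\frac nm+n\sum_{\ell_0\le\ell<m}e_\ell.\tag{2}$$

By (A3), $\log n\lesssim\rho_k$. Below, $m$ is rounded up to a power of two, and $e_\ell$ is bounded by Lemma 3.

- **$k\in\{2,3\}$.** Put $h=\min\{C,1\}$, $m=\sqrt{n/(Ch)}$ and $\lambda=mh$. If $C\le1$, then $\ell_0=m$ and the sum is empty. Otherwise $\lambda=m$ and $\sum e_\ell\lesssim1/m$. So (2) is $O(\sqrt{nCh})=O(\rho_k)$.
- **$k\in\{4,5\}$.** Put $\lambda=(n\log s/C)^{1/3}$ and $m=\lambda^2$. Then $m/\ell_0\lesssim\lambda C=\rho_k$, so the sum has $O(\log s)$ terms. So (2) is $O(\lambda C+n\lambda^{-2}\log s)=O(\rho_k)$.
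- **$k\ge6$.** Put $\lambda=(n/C)^{1/3}$ and $m=\lambda^2$. Then $\sum e_\ell\lesssim\lambda^{-2}$, so (2) is $O(s^{2/3})$.

For $L\ge1$, output $\hat\theta_t$. For $L=0$, use

$$\sum_t(x_t-\theta_t)^2\le U^2+2C^2+2\sum_t(\hat\theta_t-\theta_t)^2.\qquad∎$$

### B.2 Upper bounds in Theorem 2

Theorem 1 covers $k\ge6$ and gives the bound $\sqrt n$. For the remaining bounds we may decrease $L$, so assume it is a power of two with $L\le n^{2/3}$. Let $\lambda\ge n^{1/3}$, so that $L\le\lambda^2$. Let $V_t'^{\,\ell}$ and $B_t'$ be the forward-looking versions of $V_t^\ell$ and $B_t$, and put $D_t=\max\{B_t,B_t'\}$. Lemma 1 in both time directions gives $\sum_tD_t^2\le8\lambda$.

Define

$$\check\theta_t=\max_a\min_b\ \operatorname{average}(y_{t-a+1},\dots,y_{t+b-1}),$$

over powers of two $a\le\min\{L,t\}$ and $b\le\min\{L,n-t+1\}$. Put $L_t=\min\{L,t,n-t+1\}$ and fix a power of two $\ell\le L_t$. Choose $b=\ell$ to bound $\check\theta_t$ from above and $a=\ell$ to bound it from below. Monotonicity gives

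$$|\check\theta_t-\theta_t|\le\max\{V_t^\ell,V_t'^{\,\ell}\}+N_t^\ell,\tag{3}$$

where $N_t^\ell$ is the largest absolute noise average over the windows with $a=\ell$ or $b=\ell$. Split each such window into its fixed part of length $\ell$ and the remainder. For $p\in\{2,4\}$ with $p\le k$, this gives

$$\mathbb E(N_t^\ell)^p\lesssim\ell^{-p/2}+\sum_a\frac{a^{p/2}}{\max\{a,\ell\}^p}\lesssim\ell^{-p/2}.\tag{4}$$

Now take the largest $\ell\le L_t$ with $\max\{V_t^\ell,V_t'^{\,\ell}\}\le\lambda/\ell$. The first term in (3) is at most $D_t$. If $2\ell\le L_t$, maximality gives $1/\ell\le(\lambda/\ell)^2\le4D_t^2$. Otherwise $1/\ell\le2/L_t$. Thus

$$\mathbb E(\check\theta_t-\theta_t)^2\lesssim D_t^2+1/L_t.\tag{5}$$

Summing with $\lambda=n^{1/3}$ gives $O(n^{1/3}+n/L)$, which settles $k\in\{2,3\}$.

For $k\in\{4,5\}$, put $\Lambda=\log(2+n^{2/3}/L)$ and $\lambda=(n\Lambda)^{1/3}$. Round $m=\lambda^2$ up to a power of two and set $\ell_0=L$. If $L_t<L$, output $\check\theta_t$. By (5), these rounds cost $O(\lambda+\log n)$ in total. Otherwise output the projection of $\hat\theta_t$ onto $[\check\theta_t-2\lambda/L,\ \check\theta_t+2\lambda/L]$. There are two cases.

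- If $\max\{V_t^L,V_t'^{\,L}\}>\lambda/L$, then $D_t\ge\lambda/L\ge L^{-1/2}$. By (5), the expected squared error is $O(D_t^2)$.
- Otherwise Lemma 2 applies. By (3), the error is at most $\max\{|\hat\theta_t-\theta_t|,(N_t^L-\lambda/L)_+\}$. By (4) with $p=4$, the second term has mean square $O(\lambda^{-2})$.

The sum in (1) has $O(\Lambda)$ terms. The total is therefore $O(\lambda+n\Lambda/\lambda^2)=O((n\Lambda)^{1/3})$. ∎

### B.3 Upper bounds in Theorem 3

Only $k=3$ is not covered by Theorem 1. Put $\beta=\sqrt{(\log n)/10}$, round $m=\sqrt{n\beta}$ up to a power of two, and set $\lambda=m/\beta$. With the default $\ell_0$, all windows have length $\ell\ge\lambda/2\ge n^{1/3}$. During the first $m$ rounds, use a moving average of length about $\sqrt m$. This costs $O(\sqrt m)$ by (2).

For a window $z\in\mathbb R^\ell$, define

$$S(z)=\frac1\ell\sum_ie^{\beta z_i-\beta^2/2},\qquad\Psi(z)=\frac{\log S(z)}\beta,\qquad a(z)=\min\{\bar z,\Psi(z)\}.$$

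In later rounds, run CLIPS with the intervals $[a(y)-2r,\ -a(-y)+2r]$, where $r=\lambda/\ell$ and $y$ is restricted to the window. Each contains the original CLIPS interval.

The function $a$ is monotone and commutes with adding constants. Let $\ell^*$ be as in Lemma 2, and note that it is nonrandom. For $\ell\le\ell^*$, we have $|a(\pm y)\mp\theta_t-a(\pm Z)|\le r$. Hence the interval

- contains a point within $(a(Z)-r)_++(a(-Z)-r)_+$ of $\theta_t$, and
- lies entirely within $3r+|a(Z)|+|a(-Z)|$ of $\theta_t$.

We bound both quantities. The same estimates apply to $-Z$.

First, $(a(Z)-r)_+^2\le\bar Z^2\mathbf 1\{\Psi(Z)>r\}\le e^{-\beta r}\bar Z^2S(Z)$. Each term of $\bar Z^2S(Z)$ involves at most three coordinates. Its mean is therefore the independent Gaussian value $1/\ell+\beta^2/\ell^2\le2/\ell$. Since $\beta r=m/\ell$,

$$\sum_{\ell_0\le\ell<m}\mathbb E(a(Z)-r)_+^2\le\sum_{\ell<m}\frac2\ell e^{-m/\ell}\lesssim\frac1m.$$

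Second, $|a(Z)|\le|\bar Z|+\Psi(Z)_-$. Jensen's inequality gives $\Psi(Z)\ge\bar Z-\beta/2$. Chebyshev's inequality gives $\mathbb P(S(Z)<1/2)\le4e^{\beta^2}/\ell$. Splitting on this event,

$$\mathbb Ea(Z)^2\lesssim\beta^{-2}+\beta^2e^{\beta^2}/\ell\lesssim\beta^{-2}\le r^2.$$

The proof of Lemma 2 now gives $\mathbb E(\hat\theta_t-\theta_t)^2\lesssim B_t^2+1/m$ for $t\ge m$. By Lemma 1, the regret is $O(\sqrt m+m/\beta+n/m)=O(\sqrt n/\log^{1/4}n)$. ∎

## C Lower bound proofs

### C.1 From decoys to regret

A *decoy system* on $[M]$ consists of a noise law $Q_0$ and finitely many decoys $\omega$. Each decoy has

- an interval $I_\omega\subseteq[M]$ of even length and a height $h_\omega>0$;
- a vector $g_\omega\in\mathbb R^M$ that vanishes before $I_\omega$, equals $h_\omega$ on $I_\omega$, and has variation at most $4h_\omega$ when padded by zeros;
- a weight $\epsilon_\omega>0$, a noise law $Q_\omega$, and a measure $\mu_\omega$ of mass at least $1/4$.

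We require $\sum_\omega\epsilon_\omega\le1/2$ and

$$\sum_\omega\epsilon_\omega\mu_\omega\le Q_0,\qquad\mu_\omega\le\operatorname{Law}(g_\omega+Z)\ \text{ for }Z\sim Q_\omega.\tag{6}$$

**Lemma 6.** *Take a decoy system whose noise laws lie in $\mathcal N_k$, and let $N=\lfloor(n-1)/M\rfloor$. Suppose that*

$$\max_\omega h_\omega\le C/8,\qquad N\sum_\omega\epsilon_\omega h_\omega\le C/16.$$

*Then $R_n(\mathrm{TV}(C),\mathcal N_k)$ is at least*

$$\frac N{64}\sum_\omega\epsilon_\omega|I_\omega|h_\omega^2,$$

*and so is $R_L(\mathrm{Mon}(C),\mathcal N_k)$ for $0\le L\le\min_\omega|I_\omega|/2$. If all the noise laws equal one law in $\mathcal G_k$, both bounds hold for a single law in $\mathcal G_k$.*

*Proof.* Place $N$ consecutive blocks of length $M$ after time 1. Give them independent labels $\omega_i$, equal to $\omega$ with probability $\epsilon_\omega$ and to $0$ otherwise. Put $h_0=0$ and $g_0=0$. Given the labels, draw the noise independently across blocks with laws $Q_{\omega_i}$, and use independent standard Gaussians elsewhere. For each fixed label vector, this noise law is in $\mathcal N_k$.

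For the monotone bound, let $\theta$ start at zero and jump by $h_{\omega_i}$ at the first point of $I_{\omega_i}$ in block $i$. The event $E_i=\{\sum_{j\ne i}h_{\omega_j}\le C/8\}$ has probability at least $1/2$ by Markov's inequality. On it, $\sum_jh_{\omega_j}\le C/4$, so $\theta$ is admissible. The worst-case risk is therefore at least $\sum_i\mathbb E[\mathbf 1_{E_i}\cdot\text{loss in block }i]$.

Condition on all labels and noise outside block $i$. Subtract the signal level entering the block from its observations and outputs. Let $H_\omega$ be the first half of $I_\omega$. For $t\in H_\omega$, the output is a function $f_t$ of the block's observations up to the end of $I_\omega$. Under label $\omega$, these observations agree with those of $g_\omega+Z$. Label $0$ has probability at least $1/2$. By (6), the conditional expected loss in the block is at least

$$\frac12\sum_\omega\epsilon_\omega\int\sum_{t\in H_\omega}\big[f_t^2+(f_t-h_\omega)^2\big]\,d\mu_\omega\ \ge\ \frac1{32}\sum_\omega\epsilon_\omega|I_\omega|h_\omega^2.$$

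Multiplying by $\mathbb P(E_i)$ and summing over $i$ proves the monotone bound.

For smoothing, let $\theta$ equal $g_{\omega_i}$ on block $i$ and zero outside the blocks. Its variation is at most $C$ on $E_i$. After the same conditioning, every output is a function of the observations in block $i$, so the same calculation applies. ∎

### C.2 Independent noise and three-wise independent signs

The bound $R_0\gtrsim U^2+C^2$ holds for every noise law, as in Baby and Wang (2019). Compare $\theta\equiv U$ with $\theta\equiv-U$ in round 1, and compare jumps of size $0$ and $C$ in round 2.

**Independent noise.** Let $M$ be the least even integer at least $(8n/C)^{2/3}$. Use one decoy with $I=[M]$, $h=M^{-1/2}$, $g=h\mathbf 1$ and $\epsilon=1/2$. Let both noise laws be $\gamma$, and let $\mu=\min\{\gamma,N(g,\mathrm{Id})\}$. Since $\|g\|_2=1$, the mass of $\mu$ exceeds $1/2$. We have $Nh\le C/8$ and $h\le Cs^{-2/3}\le C/8$. Lemma 6 gives the classical bound $\Omega(s^{2/3})$ for every $k$.

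This bound also holds for smoothing monotone sequences. To the signals in the smoothing construction, add the known staircase that rises by $h$ after each block. They become nondecreasing with variation at most $Nh$, and the estimation problem is unchanged.

**One rare decoy.** Suppose a system has one decoy with $I=[M]$, $g=h\mathbf 1$, $h\le C/8$ and $1/(Mh^2)\lesssim\epsilon\le1/(Mh^2)$. Then $N\epsilon h\le n/(M^2h)$. Lemma 6 therefore gives the lower bound

$$\Omega(n/M)\qquad\text{whenever}\qquad4\sqrt{n/(Ch)}\le M\le n/2.\tag{7}$$

Example 1 provides such a system in $\mathcal N_3$ when $Mh^2\ge1$. Take $\mu=P_h$, and let the decoy's noise law be $P_h$ shifted by $-h\mathbf 1$. Its coordinates are independent, and they are 1-subgaussian by Hoeffding's lemma.

Choose $h=\min\{C,1\}/8$ and the least even $M$ allowed in (7). Then $Mh^2\gtrsim\min\{s,n^{1/4}\}$, so $Mh^2\ge1$ for large $n$, and $n/M\asymp\rho_3$. This proves Theorem 1 for $k\le3$.

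For $C=1$ and $L\le n^{2/3}$, replace $M$ by $\max\{M,2L\}$ to obtain $\Omega(\min\{\sqrt n,n/L\})$. Together with the bound for independent noise, this proves Theorem 2 for $k\le3$.

### C.3 Five-wise independent Gaussians with decoys at many scales

Let $M$ be a large power of two, and let $J\ge1$ satisfy $2^J\le M^{1/24}$. Let $K$ range over the dyadic subintervals of $[M]$ of lengths $M2^{-j}$, $0\le j<J$. The Haar vector $\psi_K$ equals $|K|^{-1/2}$ on the left half of $K$, equals $-|K|^{-1/2}$ on the right half, and vanishes elsewhere. For $K$ at level $j$, let $I_K$ be its left half and put

$$b_K=2^{j/2},\qquad g_K=b_K\psi_K,\qquad h_K=\frac{2^j}{\sqrt M},\qquad\epsilon_K=\frac{4^{-j}}{16}.$$

Level $j$ has $2^j$ intervals, so

$$\sum_K\epsilon_K\le\frac18,\qquad\sum_K\epsilon_Kh_K=\frac J{16\sqrt M},\qquad\sum_K\epsilon_K|I_K|h_K^2=\frac J{32}.\tag{8}$$

**Proposition 1.** *For $M$ larger than an absolute constant, these data extend to a decoy system whose noise laws all equal one $Q\in\mathcal G_5$.*

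*Proof.* **Step 1: matching five moments.** Take the following mutually independent variables:

- $\eta_K\in\{0,\pm1\}$ with $\mathbb P(\eta_K=1)=\mathbb P(\eta_K=-1)=\epsilon_K$;
- fair signs $\zeta_K$ and standard normals $G_K$;
- a standard Gaussian vector $G^\perp$ on the orthogonal complement of the $\psi_K$.

Define $a_K,\tau_K>0$ by

$$a_K^4=\frac{1-6\epsilon_K}{16},\qquad\tau_K^2=1-a_K^2-2\epsilon_Kb_K^2\in[5/8,1),$$

and set

$$\xi_K=b_K\eta_K+a_K\zeta_K+\tau_KG_K,\qquad X=G^\perp+\sum_K\xi_K\psi_K.$$

Each $\xi_K$ is symmetric with variance one. Its fourth cumulant is $2\epsilon_Kb_K^4(1-6\epsilon_K)-2a_K^4=0$. Thus $X$ has the same moments as $\gamma$ up to total degree five.

Let $P$ be the law of $X$ and $f$ its density. The density is positive, and it is bounded because every $\tau_K<1$. The Gaussian part of $X$ has covariance between $\frac58\mathrm{Id}$ and $\mathrm{Id}$. Its discrete part has coordinates bounded by $2^{J+1}/\sqrt M\le1$. So Lemma 5 gives $\|f-\tilde f\|_1\lesssim1/M$.

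**Step 2: the remaining dependence among five coordinates is small.** Let $\mathrm{He}_\alpha$ be the monic multivariate Hermite polynomials, and write

$$f=\sum_\alpha c_\alpha\frac{\mathrm{He}_\alpha}{\sqrt{\alpha!}},\qquad c_\alpha=\frac{\mathbb E\,\mathrm{He}_\alpha(X)}{\sqrt{\alpha!}}.$$

Let $F$ be the sum of the terms whose index $\alpha$ has between one and five nonzero entries. Then $f-F$ is 5-flat. By Step 1, only total degrees $d\ge6$ occur in $F$.

Take new independent standard normals $G_K'$ and put $\Gamma=\sum_K(\xi_K+\mathrm iG_K')\psi_K$. For $u\in\mathbb R^M$,

$$\mathbb Ee^{\langle u,X\rangle-\|u\|_2^2/2}=\mathbb Ee^{\sum_tu_t\Gamma_t}.$$

Comparing Taylor coefficients gives $\mathbb E\,\mathrm{He}_\alpha(X)=\mathbb E\Gamma^\alpha$. We have $\|\xi_K+\mathrm iG_K'\|_d\le4b_K\sqrt d$, and each $t$ lies in one interval per level. Hence

$$\|\Gamma_t\|_d\le\delta\sqrt d,\qquad\delta:=4\cdot2^J/\sqrt M\le4M^{-11/24}.$$

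An index of total degree $d$ with at most five nonzero entries satisfies $\alpha!\ge d!/5^d\ge(d/(5e))^d$. Hölder's inequality then gives $|c_\alpha|\le(\delta\sqrt d)^d/\sqrt{\alpha!}\le(4\delta)^d$. There are at most $M^55^d$ such indices. By hypercontractivity, for each fixed $p\ge2$ and large $M$,

$$\|F\|_p\le M^{5/2}\sum_{d\ge6}(9\sqrt p\,\delta)^d=O_p(M^{-1/4}).$$

**Step 3: exact independence.** Put $\kappa=M^{-1/8}$ and $u=(\tilde F-\kappa)_+$. Taking $p=208$,

$$\mathbb Eu\le\kappa^{1-p}\|F\|_p^p\lesssim M^{-26}.$$

Lemma 4 gives a 5-flat $u^\sharp\ge u$ with $\mathbb Eu^\sharp\lesssim1/M$. The function

$$q=\tilde f-\tilde F+\kappa+u^\sharp$$

is 5-flat, satisfies $q\ge\tilde f\ge0$, and has mean $1+O(M^{-1/8})$. Let $Q\in\mathcal G_5$ have density $q/\mathbb Eq$. Since $\|f-\tilde f\|_1\lesssim1/M$, the statistical distance $\Delta$ between $P$ and $Q$ is $O(M^{-1/8})$.

**Step 4: the decoys survive.** Let $W=X-\sum_K\eta_Kg_K$, which is independent of the $\eta_K$. Write $P_0$ and $P_K$ for the laws of $W$ and $W+g_K$. All the $\eta_K$ vanish with probability at least $3/4$. A specified one equals $1$ and the rest vanish with probability at least $\frac34\epsilon_K$. Hence

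$$P\ge\tfrac34\Big(P_0+\sum_K\epsilon_KP_K\Big).\tag{9}$$

Put $\pi=\min\{1,dQ/dP\}$, so that $\pi P\le Q$ and $\int(1-\pi)\,dP=\Delta$. Define

$$\mu_K(dy)=\tfrac34\,\pi(y)\,\pi(y-g_K)\,P_K(dy).$$

Dropping the factor $\pi(y-g_K)$ gives $\sum_K\epsilon_K\mu_K\le\pi P\le Q$. Dropping $\pi(y)$ instead shows that $\mu_K$ is at most the translate by $g_K$ of $\frac34\pi P_0\le Q$. So (6) holds.

Finally, (9) and $\pi\pi'\ge1-(1-\pi)-(1-\pi')$ show that $\mu_K$ has mass at least $\frac34-\Delta/\epsilon_K-\Delta$. Since $\epsilon_K\gtrsim M^{-1/12}$, this exceeds $1/4$ for large $M$. ∎

**Lower bounds for $k\in\{4,5\}$.** Take $J=\lceil\frac1{100}\log_2s\rceil$, and let $M$ be the least power of two at least $(nJ/C)^{2/3}$. By (A3), $M\ge n^{1/3}$, so $2^J\le2n^{1/100}\le M^{1/24}$ for large $n$. Also

$$\max_Kh_K\le2Cs^{1/100-2/3}\le C/8,\qquad N\sum_K\epsilon_Kh_K\le\frac{nJ}{16M^{3/2}}\le\frac C{16}.$$

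Since $N\asymp(s/J)^{2/3}$, Lemma 6 and (8) give the bound $\Omega(NJ)=\Omega(s^{2/3}\log^{1/3}s)$. This completes Theorem 1. With C.2, it also proves Theorem 3 for $k\ge4$.

For Theorem 2, take $C=1$ and $J=\lfloor\frac1{100}\log_2(n^{2/3}/L)\rfloor$. If $J<1$, the bound $\Omega(n^{1/3})$ from C.2 suffices. Otherwise choose $M$ as above. Then $M\ge n^{2/3}\ge2^{100J}L$, which gives

$$2^J\le M^{1/24},\qquad\max_Kh_K\le1/8,\qquad|I_K|/2\ge M2^{-J-1}\ge L.$$

Lemma 6 gives $\Omega((nJ)^{1/3})$, completing Theorem 2. ∎

### C.4 Pairwise and three-wise independent Gaussians

Let $C=1$. Put $h=1/8$ for $k=2$ and $h=1/(11\sqrt{\log n})$ for $k=3$. Let $M$ be the least even integer at least $4\sqrt{n/h}$. We build a system with one rare decoy, as in (7).

Let $\chi:\mathbb R\to[-1,\infty)$ be the binned version of $e^{hz-h^2/2}-1$. It has mean zero, and $\|\chi\|_2^2\le e^{h^2}-1\le2h^2$. The Hermite expansion and hypercontractivity give

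$$\|\chi\|_p\le\sum_{d\ge1}\frac{(h\sqrt p)^d}{\sqrt{d!}}=O_p(h),\qquad\|\chi\|_\infty\le A^{1/p}\|\chi\|_p.\tag{10}$$

For $w\in\mathbb C$, put $\Pi(w)=\prod_{t=1}^M(1+w\chi(z_t))$. Expanding the product shows that $\sum_ic_i\Pi(w_i)$ is $k$-flat whenever $\sum_ic_iw_i^j=0$ for $1\le j\le k$. The function $\Pi(1)$ is the binned density of $N(h\mathbf 1,\mathrm{Id})$. By Lemma 5, it is within $O(1/M)$ of the unbinned density in $L_1$.

Let $v=1/(h\sqrt M)$, which tends to zero, and put $T=5+\operatorname{Re}\Pi(\mathrm iv)$. On the event $\sum_t\chi(z_t)^2\le3Mh^2$, we have $|\Pi(\mathrm iv)|\le e^{3/2}<5$, so $T\ge0$.

Under $\gamma$, the variables $\chi(z_t)^2/h^2$ are independent with mean at most 2. By (10), each of their moments is bounded uniformly in $h$ and $M$. Markov's inequality for even moments of their centered sum shows that the event above fails with probability $O_p(M^{-p})$ for every $p$. Since $\mathbb E|\Pi(\mathrm iv)|^2\le e^2$, Cauchy–Schwarz gives $\mathbb ET_-=O_p(M^{-p})$ for every $p$. Lemma 4 thus provides a $k$-flat majorant $(T_-)^\sharp$ with mean $o(1)$.

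- **For $k=2$**, choose $\epsilon>0$ with $\epsilon+\epsilon^2=v^2$, and put
$$q=T+(T_-)^\sharp+\epsilon\Pi(1)+\Pi(-\epsilon).$$
Taking $p=8$ in (10) gives $\|\chi\|_\infty\lesssim\sqrt M$. Since $\epsilon\le64/M$, we have $\Pi(-\epsilon)\ge0$ for large $M$.
- **For $k=3$**, choose $\epsilon=v^2/2$, and put
$$q=T+(T_-)^\sharp+\epsilon\Pi(1)+\epsilon\Pi(-1).$$
Taking $p=\log A\le4\log n$ in (10) gives $h\sqrt p\le2/11$, and so $\|\chi\|_\infty\le2e/9<1$. Hence $\Pi(-1)\ge0$.

In each case the required power sums vanish, so $q$ is $k$-flat. Also $q\ge\epsilon\Pi(1)\ge0$, and $\mathbb Eq\le8$ for large $n$. Define

$$Q=\frac12\Big(1+\frac q{\mathbb Eq}\Big)\gamma\in\mathcal G_k,\qquad\mu=\frac12\min\{\Pi(1)\gamma,\ N(h\mathbf 1,\mathrm{Id})\}.$$

Then $\mu$ has mass at least $1/4$. Moreover, $(\epsilon/8)\mu\le Q$, and $\mu$ is at most the translate of $Q$ by $h\mathbf 1$. This is a system with one decoy, a single noise law, and weight $\epsilon/8\asymp1/(Mh^2)$ not exceeding $1/(Mh^2)$.

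By (7), the regret is $\Omega(n/M)=\Omega(\sqrt{nh})$. This is $\Omega(\sqrt n)$ for $k=2$ and $\Omega(\sqrt n/\log^{1/4}n)$ for $k=3$, which completes Theorem 3. ∎
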